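\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ent}{\mathbf H}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Entropy of fractional Brownian fields]{Entropy of fractional Brownian fields as a function of the Hurst index: dimension-free monotonicity laws}
\author{Claude}
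\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the entropy of the increments of L\'evy's fractional Brownian field, observed on an arbitrary finite subset of a Euclidean space, depends on the Hurst index $H\in(0,1)$. Let $h(H)$ be twice the entropy per increment, counted from its limit at $H=0$. We prove that $h(H)/H$ strictly decreases unless all points are equidistant, and that it becomes nondecreasing after an explicit function of $H$ alone is added. Hence the entropy per increment at one Hurst index determines it at every other one, up to an error that depends neither on the set nor on the dimension. The first law comes from a spectral form of Schoenberg's theorem: applying a Bernstein function to the entries of a centered squared distance matrix problem gives a sum of the $k$ smallest eigenvalues that is at least as large as applying it to the eigenvalues. A sharp inequality for volumes of simplices follows. We also show that unimodality in $H$ fails in high dimensions: along a suitable polygonal line with unit steps, the entropy has as many local maxima as we wish.
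\end{abstract}

\subjclass{60G22, 60G60, 94A17, 15A42, 51K05}

\keywords{Fractional Brownian field, fractional Gaussian noise, Hurst index, entropy, distance matrix, Bernstein function, majorization}

\maketitle

\section{Introduction}

The differential entropy of a nondegenerate Gaussian vector in $\R^n$ with covariance matrix $\Sigma$ equals
\[
\frac n2\bigl(1+\log(2\pi)\bigr)+\frac12\log\det\Sigma,
\]
see \cite[Theorem 8.4.1]{CT}. For fractional processes the Hurst index $H$ enters $\Sigma$ through powers of the individual distances between the observation points. The determinant is a spectral quantity, and it responds to such an entrywise operation in no simple way.

Malyarenko, Mishura, Ralchenko and Shklyar \cite{MMRS} asked how the entropy of $n$ consecutive values of fractional Gaussian noise depends on $H$. They conjectured that it increases on $(0,\frac12)$ and decreases on $(\frac12,1)$, proved this for $n=2,3$, and found a lower bound for the entropy rate. Related questions are treated in \cite{BMR1,BMR2,FR}. In all these papers the parameter set is the real line.

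Here we look for the laws that govern the dependence on $H$ for \emph{every} finite set of observation points, in every dimension. Let $X=\{x_0,\dots,x_n\}\subset\R^m$, let $\Ent_X(H)$ be the entropy of the $n$ successive increments of L\'evy's fractional Brownian field on $X$, and put
\[
h_X(H)=\frac2n\bigl(\Ent_X(H)-\Ent_X(0+)\bigr).
\]
Our main result (Theorems~\ref{th:lower} and~\ref{th:upper}) is that for all $m$, $n$, $X$ and $H\in(0,1)$,
\begin{equation}\label{eq:main}
0\le h_X(H)-Hh_X'(H)\le 4-\pi H\cot(\pi H)-\log\frac{\pi H}{\sin(\pi H)} .
\end{equation}
The left inequality says that $h_X(H)/H$ does not increase, and it is an equality for regular simplices. The right one is optimal up to an additive constant smaller than $7/2$. Two consequences are as follows. First, the entropy per increment is an affine function of $H$, up to an explicit error depending on $H$ only. Second, if the points are not all equidistant, then the entropy decreases on the whole of $(0,1)$ if and only if the geometric mean of their distances is at most~$1$.

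The left inequality in \eqref{eq:main} is deduced from a theorem on matrices. Schoenberg \cite{Sch37,Sch38} proved that if $A$ is a matrix of squared Euclidean distances and $f$ is a Bernstein function vanishing at zero, then $f[A]=(f(A_{ij}))$ is again such a matrix. Let $\lambda_1(A)\le\dots\le\lambda_n(A)$ be the eigenvalues of the form $-v^\top Av$ on vectors with zero sum. Schoenberg's theorem states that $\lambda_1(f[A])\ge0$. We prove (Theorem~\ref{th:major}) that
\begin{equation}\label{eq:major}
\sum_{i=1}^k\lambda_i\bigl(f[A]\bigr)\ge\sum_{i=1}^k f\bigl(\lambda_i(A)\bigr),\qquad k=1,\dots,n.
\end{equation}

The monotonicity of $h_X(H)/H$ would also follow from concavity of $h_X$, and the conjecture of \cite{MMRS} suggests at least unimodality. Neither property holds in general. We construct polygonal lines with unit steps, in spaces of high dimension, along which the entropy has arbitrarily many local maxima (Theorem~\ref{th:maxima}). The conjecture of \cite{MMRS} concerns the straight line, and we neither prove nor refute it.

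Let us describe the closest earlier results. The extreme cases $k=1$ and $k=n$ of \eqref{eq:major} are elementary. Lower bounds for the smallest eigenvalue in terms of the separation of the points and the dimension are known in approximation theory \cite{Ball,NW}. Hiai \cite{Hiai} compared entrywise and spectral calculus by weak majorization in a different setting, that of the largest eigenvalues of positive semidefinite matrices. The volume inequality implied by \eqref{eq:major} (Corollary~\ref{cor:volume}) goes back, for triangles, to Finsler and Hadwiger \cite{FH} and Oppenheim \cite{Opp}; see also \cite{Carroll}. Its limiting case is the Veljan--Korchm\'aros inequality \cite{Kor}. We know of no earlier proof for simplices of arbitrary dimension. In a fixed dimension, Pitt's local nondeterminism \cite{Pitt} shows that $h_X$ is linear up to an error depending on $H$ and $m$. That argument cannot give a bound independent of $m$, see Remark~\ref{rem:lnd}. We use instead a maximal inequality for matrices, which is a variant of Yeadon's maximal ergodic theorem \cite{Yeadon} and for which we give a direct proof.

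The paper has the following structure. In Section~\ref{sec:2} we express the entropy through the distance matrix. Section~\ref{sec:3} contains the proof of \eqref{eq:major}, the lower bound in \eqref{eq:main} and their consequences. The upper bound is proved in Section~\ref{sec:4}. In Section~\ref{sec:5} we calculate the entropy of high-dimensional cubes, show that the upper bound is nearly attained, and construct the examples with many maxima. Auxiliary facts are gathered in the Appendix.

\section{Entropy of a fractional Brownian field as a function of $H$}\label{sec:2}

\subsection{Squared distance matrices}
Throughout, $n\ge1$ and $N=n+1$. Matrices are real and of size $N\times N$, $I$ is the identity, and $J$ is the matrix of ones. We write $M\circ M'$ for the entrywise product, so that $I\circ M$ is the diagonal part of $M$. Inequalities between symmetric matrices refer to quadratic forms. Put
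\[
V=\Bigl\{v\in\R^N:\ \sum\nolimits_i v_i=0\Bigr\},\qquad \dim V=n.
\]
For a symmetric matrix $A$ with zero diagonal, let $K_A$ be the symmetric operator on $V$ defined by
\[
\ip{v}{K_Av}=-v^\top Av,
\]
and let $\lambda_1(A)\le\dots\le\lambda_n(A)$ be its eigenvalues. Note that $K_{J-I}$ is the identity and that $\tr K_A=N^{-1}\sum_{i,j}A_{ij}$.

We call $A$ a \emph{squared distance matrix} if $A_{ij}=\abs{y_i-y_j}^2$ for some points $y_i$ of a Euclidean space. It is classical that this holds if and only if $K_A\ge0$, and that in this case the matrices $(e^{-tA_{ij}})$, $t\ge0$, are positive semidefinite \cite{Sch37,Sch38}.

\subsection{Fractional Brownian field}
L\'evy's fractional Brownian field $B^H$ on $\R^m$, $H\in(0,1)$, is the centered Gaussian field with $B^H(0)=0$ and
\[
\E\bigl(B^H(x)-B^H(y)\bigr)^2=\abs{x-y}^{2H}.
\]
Let $X=\{x_0,\dots,x_n\}$ consist of distinct points. Put $D_{ij}=\abs{x_i-x_j}^2$, and let $K(H)=K_X(H)$ be the operator $K_A$ for $A=(D_{ij}^H)$. We denote its eigenvalues by $\lambda_1(H)\le\dots\le\lambda_n(H)$. For $v\in V$ we have $\var\sum_iv_iB^H(x_i)=\frac12\ip v{K(H)v}$. The formula
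\begin{equation}\label{eq:power}
x^H=c_H\int_0^\infty(1-e^{-tx})\,t^{-1-H}\,dt,\qquad c_H=\frac{H}{\Gamma(1-H)},
\end{equation}
gives
\begin{equation}\label{eq:heat}
\ip v{K(H)v}=c_H\int_0^\infty\Bigl(\sum_{i,j}v_iv_je^{-tD_{ij}}\Bigr)t^{-1-H}\,dt,\qquad v\in V.
\end{equation}

\begin{lemma}\label{lem:crude}
If $0<\delta\le D_{ij}\le\Delta$ for $i\ne j$, then
\[
\frac1{2\Gamma(1-H)}\Bigl(\frac{\delta}{\log(2N)}\Bigr)^H\le\lambda_1(H)\le\lambda_n(H)\le N\Delta^H.
\]
\end{lemma}

\begin{proof}
The upper bound follows from the size of the entries. The matrix $(e^{-tD_{ij}})$ is always positive semidefinite. For $t\ge\delta^{-1}\log(2N)$ its off-diagonal row sums are at most $\frac12$, so it is at least $\frac12I$. Now apply \eqref{eq:heat}.
\end{proof}

Let $\Sigma_X(H)$ be the covariance matrix of the increments
\[
G_k^H=B^H(x_k)-B^H(x_{k-1}),\qquad k=1,\dots,n,
\]
and let $\Ent_X(H)$ be their joint entropy. If $e_0,\dots,e_n$ is the standard basis of $\R^N$, the vectors $e_k-e_{k-1}$ form a basis of $V$ with Gram determinant $n+1$. Hence
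\begin{equation}\label{eq:det}
\det\Sigma_X(H)=\frac{n+1}{2^n}\det K(H).
\end{equation}
In particular, the entropy does not depend on the numbering of the points. As $H\downarrow0$, the operator $K(H)$ tends to the identity. Therefore
\begin{equation}\label{eq:h}
h_X(H)=\frac2n\bigl(\Ent_X(H)-\Ent_X(0+)\bigr)=\frac1n\log\det K(H).
\end{equation}
This function is real-analytic on $[0,1)$, with $h_X(0)=0$ and
\begin{equation}\label{eq:slope}
h_X'(0)=\frac1n\tr K'(0)=2\log\ell_X,\qquad
\ell_X\coloneqq\prod_{i<j}\abs{x_i-x_j}^{2/(nN)}.
\end{equation}
Thus $\ell_X$ is the geometric mean of the distances. If $X$ is affinely independent, then $K(1)$ is positive definite, and we define $h_X(1)=\frac1n\log\det K(1)$.

\begin{remark}\label{rem:cases}
1. For $X=\{0,1,\dots,n\}\subset\R$ the increments form fractional Gaussian noise, and $\Sigma_X(H)$ is the matrix $\Sigma_n(H)$ of \cite{MMRS}.

2. We call $X$ \emph{equilateral} if all its distances are equal. In this case $K(H)$ is $\ell_X^{2H}$ times the identity, and $h_X$ is linear.

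3. A dilation adds a linear term: $h_{cX}(H)=h_X(H)+2H\log c$. So the middle expression in \eqref{eq:main} depends only on the shape of $X$.
\end{remark}

\section{Eigenvalues of transformed distance matrices. Lower bound for the entropy}\label{sec:3}

\subsection{A spectral form of Schoenberg's theorem}
For a symmetric matrix $M$, let $\Lambda_r(M)$ be the sum of its $r$ largest eigenvalues. We shall follow the small eigenvalues of $(e^{-tA_{ij}})$ as $t$ grows. Their motion is governed by the matrix $L$ of the next lemma.

\begin{lemma}\label{lem:L}
Let $P$ be a symmetric matrix with unit diagonal and eigenvalues $p_1\le\dots\le p_N$, and put $\sigma_r=\sum_{i\le r}(1-p_i)$. Let $\Pi$ be the orthogonal projection onto the span of orthonormal eigenvectors corresponding to $p_1,\dots,p_k$. Then the matrix
\[
L=\Pi\circ P-I\circ(\Pi P)
\]
is positive semidefinite, has zero row sums, and satisfies
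\[
\tr L=\sigma_k,\qquad \Lambda_r(L)\le\sigma_r,\quad r=1,\dots,k.
\]
\end{lemma}

\begin{proof}
The $i$th row sum of $\Pi\circ P$ is $(\Pi P)_{ii}$, so the row sums of $L$ vanish. Since $P$ has unit diagonal, $\tr L=k-\tr(\Pi P)=\sigma_k$.

Fix $r\le k$, and let $P-p_rI=S_+-S_-$ be the spectral decomposition into positive and negative parts. We have
\[
L=\Pi\circ(P-p_rI)+I\circ\bigl(\Pi(p_rI-P)\bigr).
\]
Here $\Pi(p_rI-P)\le S_-$, with equality if $r=k$. Consequently,
\begin{equation}\label{eq:Lsplit}
L\le\Pi\circ S_++(I-\Pi)\circ S_-,
\end{equation}
again with equality if $r=k$. Both terms on the right are positive semidefinite by the Schur product theorem. The case $r=k$ therefore shows that $L\ge0$.

Put $\Delta_\pm=I\circ S_\pm$. Since $P$ has unit diagonal, $\Delta_+=(1-p_r)I+\Delta_-$. The positive semidefinite matrix $\Pi\Delta_+\Pi$ vanishes on the kernel of $\Pi$. On the range of $\Pi$, whose dimension is $k\ge r$, it equals $(1-p_r)I+\Pi\Delta_-\Pi$. So Lemma~\ref{lem:BS} gives
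\[
\Lambda_r(\Pi\circ S_+)\le\Lambda_r(\Pi\Delta_+\Pi)\le r(1-p_r)+\tr(\Pi\Delta_-).
\]
For the second term in \eqref{eq:Lsplit} we use its trace:
\[
\Lambda_r\bigl((I-\Pi)\circ S_-\bigr)\le\tr\bigl((I-\Pi)\Delta_-\bigr).
\]
By \eqref{eq:KyFan}, $\Lambda_r$ is monotone and subadditive. Hence
\[
\Lambda_r(L)\le r(1-p_r)+\tr S_-=r(1-p_r)+\sum_{i\le r}(p_r-p_i)=\sigma_r.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:exp}
Let $A$ be a squared distance matrix, and let $p_1(t)\le\dots\le p_N(t)$ be the eigenvalues of $P_t=(e^{-tA_{ij}})$. Then
\[
\sum_{i=1}^kp_i(t)\ge\sum_{i=1}^k\bigl(1-e^{-t\lambda_i(A)}\bigr),\qquad t\ge0,\quad k=1,\dots,n.
\]
\end{proposition}

\begin{proof}
Write $\lambda_i=\lambda_i(A)$ and
\[
\sigma_k(t)=\sum_{i\le k}\bigl(1-p_i(t)\bigr),\qquad m_k(t)=\sum_{i\le k}e^{-t\lambda_i}.
\]
We have to prove that $\sigma_k\le m_k$. The matrix $P_0=J$ has $n$ zero eigenvalues, so $\sigma_k(0)=k=m_k(0)$.

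The function $\sigma_k$ is locally Lipschitz. Let $t>0$ be a point where it is differentiable, and let $\Pi$ and $L$ correspond to $P_t$ as in Lemma~\ref{lem:L}. By Ky Fan's principle, the function $s\mapsto\tr(\Pi P_s)+\sigma_k(s)-k$ is nonnegative. It vanishes at $s=t$, so its derivative vanishes there too. Since $A$ has zero diagonal, we get
\[
\sigma_k'(t)=\sum_{i,j}\Pi_{ij}A_{ij}e^{-tA_{ij}}=\tr(AL)=-\tr(K_AL).
\]
In the last expression $L$ is regarded as an operator on $V$, which is possible because its row sums vanish.

Let $Q_r$ be the projection onto the first $r$ vectors of an ordered orthonormal eigenbasis of $K_A$. On $V$ we have
\[
K_A\ge\lambda_kI-\sum_{r<k}(\lambda_{r+1}-\lambda_r)Q_r .
\]
By Lemma~\ref{lem:L}, $L\ge0$, $\tr L=\sigma_k$ and $\tr(Q_rL)\le\sigma_r$. Thus, almost everywhere,
\[
\sigma_k'\le-\lambda_k\sigma_k+\sum_{r<k}(\lambda_{r+1}-\lambda_r)\sigma_r .
\]
Summation by parts shows that the functions $m_k$ satisfy the same relations with equality. We now use induction on $k$. If $\sigma_r\le m_r$ for all $r<k$, then $e^{\lambda_kt}(\sigma_k-m_k)$ has a nonpositive derivative almost everywhere. It vanishes at $t=0$, whence $\sigma_k\le m_k$.
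\end{proof}

A \emph{Bernstein function} vanishing at zero is a function of the form
\[
f(x)=bx+\int_{(0,\infty)}(1-e^{-tx})\,\nu(dt),\qquad x\ge0,
\]
where $b\ge0$ and $\nu$ is a positive measure with $\int\min(1,t)\,\nu(dt)<\infty$.

\begin{theorem}[Spectral form of Schoenberg's theorem]\label{th:major}
Let $A$ be a squared distance matrix, and let $f$ be a Bernstein function vanishing at zero. Then \eqref{eq:major} holds for $k=1,\dots,n$.
\end{theorem}

\begin{proof}
Let $Q$ be the orthogonal projection onto a $k$-dimensional subspace of $V$. Since $QJ=0$,
\[
\tr\bigl(QK_{f[A]}\bigr)=b\tr(QK_A)+\int\tr(QP_t)\,\nu(dt).
\]
By Ky Fan's principle and Proposition~\ref{prop:exp}, the right-hand side is at least
\[
\sum_{i\le k}\Bigl(b\lambda_i(A)+\int\bigl(1-e^{-t\lambda_i(A)}\bigr)\nu(dt)\Bigr)=\sum_{i\le k}f\bigl(\lambda_i(A)\bigr).
\]
It remains to minimize over $Q$.
\end{proof}

\begin{remark}
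For $A=c(J-I)$, $c>0$, all the inequalities \eqref{eq:major} are equalities. The class of functions cannot be enlarged either. Let $f\ge0$ be continuous with $f(0)=0$, and suppose that \eqref{eq:major} holds with $k=1$ for squared distance matrices of all sizes. Then $f$ preserves such matrices, so it is a Bernstein function by \cite{Sch38}.
\end{remark}

\subsection{Lower bound for the entropy}

\begin{theorem}[Lower bound]\label{th:lower}
Let $X$ be a set of $n+1\ge2$ points of a Euclidean space, and let $0<H<H'<1$. Then
\begin{equation}\label{eq:majorH}
\sum_{i=1}^k\lambda_i(H)\ge\sum_{i=1}^k\lambda_i(H')^{H/H'},\qquad k=1,\dots,n,
\end{equation}
and
\begin{equation}\label{eq:star}
\frac{h_X(H)}{H}\ge\frac{h_X(H')}{H'}.
\end{equation}
Equality holds in \eqref{eq:star} if and only if $X$ is equilateral. If $X$ is affinely independent, the value $H'=1$ is also allowed.
\end{theorem}

\begin{proof}
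Put $\theta=H/H'$. By \eqref{eq:power}, $x^\theta$ is a Bernstein function. So \eqref{eq:majorH} is Theorem~\ref{th:major} for $A=(D_{ij}^{H'})$.

Write $\lambda_i=\lambda_i(H)$ and $\mu_i=\lambda_i(H')^\theta$. The numbers $1/\lambda_i$ are positive and nonincreasing, and the partial sums of $\mu_i-\lambda_i$ are nonpositive. Summation by parts gives
\[
\sum_{i=1}^n\log\frac{\mu_i}{\lambda_i}\le\sum_{i=1}^n\frac{\mu_i-\lambda_i}{\lambda_i}\le0,
\]
which is \eqref{eq:star}.

Suppose that equality holds. Then $\mu_i=\lambda_i$ for all $i$, and so $\tr K(H)=\tr K(H')^\theta$, where the power is spectral. For the unit vectors $u_{ij}=(e_i-e_j)/\sqrt2$, $i\ne j$, Jensen's inequality yields
\[
\ip{u_{ij}}{K(H)u_{ij}}=D_{ij}^H=\ip{u_{ij}}{K(H')u_{ij}}^\theta\ge\ip{u_{ij}}{K(H')^\theta u_{ij}} .
\]
Since $\sum_{i\ne j}u_{ij}u_{ij}^\top=NI-J$, the equality of traces forces equality for every pair. By strict concavity of $x^\theta$, each $u_{ij}$ is then an eigenvector of $K(H')$, with eigenvalue $D_{ij}^{H'}$. The vectors $u_{ij}$ and $u_{il}$ are not orthogonal, whence $D_{ij}=D_{il}$. Thus $X$ is equilateral. The converse is Remark~\ref{rem:cases}.
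\end{proof}

\subsection{Consequences of the lower bound}

\begin{corollary}[Criterion of monotonicity]\label{cor:criterion}
Let $X$ be non-equilateral. There is $H_*\in[0,1]$ such that $\Ent_X>\Ent_X(0+)$ on $(0,H_*)$, while on $(H_*,1)$ the entropy is smaller than $\Ent_X(0+)$ and strictly decreasing. The entropy decreases on the whole of $(0,1)$ if and only if $\ell_X\le1$.
\end{corollary}

\begin{proof}
The function $h_X(H)/H$ is strictly decreasing, so it changes sign at most once. Where it is negative, $h_X$ is strictly decreasing too. By \eqref{eq:slope}, its limit at zero is $2\log\ell_X$.
\end{proof}

\begin{remark}[Fractional Gaussian noise]
Let $n\ge2$. By \eqref{eq:det} and Theorem~\ref{th:lower}, the function
\[
H\mapsto\Bigl(\frac{2^n}{n+1}\det\Sigma_n(H)\Bigr)^{1/H}
\]
strictly decreases on $(0,1)$. Further, divide $[0,T]$ into $n$ equal parts. The entropy of the corresponding increments decreases on the whole of $(0,1)$ if and only if
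\[
T\le T_n\coloneqq n\Bigl(\prod_{k=1}^nk!\Bigr)^{-2/(n(n+1))}.
\]
Since $\int_0^1\!\int_0^1\log\abs{s-t}\,ds\,dt=-\frac32$, the critical length $T_n$ tends to $e^{3/2}$.
\end{remark}

\begin{corollary}[Volumes of simplices]\label{cor:volume}
Let a nondegenerate $n$-simplex have edge lengths $a_{ij}$. For $\theta\in(0,1]$, let $v_\theta$ be the volume of the simplex with edge lengths $a_{ij}^\theta$, divided by the volume of the regular simplex with unit edges. Then $v_\theta\ge v_1^\theta$. For $\theta<1$, equality holds only for regular simplices.
\end{corollary}

\begin{proof}
Let $X$ be the set of vertices. The Gram determinant of $n$ successive edge vectors of the new simplex is $(n+1)2^{-n}\det K(\theta)$, as in \eqref{eq:det}. So $v_\theta^2=\det K(\theta)$, and Theorem~\ref{th:lower} applies with $H'=1$.
\end{proof}

\section{Maximal inequality and upper bound for the entropy}\label{sec:4}

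\subsection{A common majorant for a family of kernels}
For $s>0$ put
\[
R_s=\Bigl(\frac{s}{s+D_{ij}}\Bigr)=\int_0^\infty se^{-st}\bigl(e^{-tD_{ij}}\bigr)\,dt.
\]
These matrices are positive semidefinite and have unit diagonal. Each of them therefore has at most $N/M$ eigenvalues greater than $M$. The next lemma, our version of Yeadon's inequality \cite{Yeadon}, shows that one exceptional subspace serves for all $s$.

\begin{lemma}[Maximal inequality]\label{lem:max}
For every $M>1$ there is a subspace $F\subset\R^N$ of codimension at most $N/M$ such that $v^\top R_sv\le M\abs v^2$ for all $v\in F$ and all $s>0$.
\end{lemma}

\begin{proof}
We solve an obstacle problem for matrices. On the cone of positive semidefinite matrices $U$, minimize
\[
(M-1)\tr U+\sum_{i\ne j}\Bigl(\frac12D_{ij}U_{ij}^2-U_{ij}\Bigr).
\]
The last sum is bounded below, so the sublevel sets are compact, and a minimizer $U$ exists. The gradient at $U$ is
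\[
Z=D\circ U+MI-J.
\]
The variations $U+\varepsilon vv^\top$ and $(1\pm\varepsilon)U$ show that $Z\ge0$ and $\tr(ZU)=0$. Hence $ZU=0$. Let $F=\ker U$, and let $\Pi$ be the orthogonal projection onto $F$.

The matrix $\Pi\circ U$ is positive semidefinite, and its row sums are $(\Pi U)_{ii}=0$. It is therefore a sum of matrices $vv^\top$ with $v\in V$, and
\[
\tr\bigl(\Pi(D\circ U)\bigr)=\tr\bigl(D(\Pi\circ U)\bigr)\le0.
\]
Since $ZU=0$ and $J\ge0$, it follows that
\[
N(M-1)=\tr Z=\tr(\Pi Z)\le M\tr\Pi=M(N-\rank U).
\]
Thus $\rank U\le N/M$.

Finally, $R_s\circ D=s(J-R_s)$. By the Schur product theorem,
\[
0\le R_s\circ Z=sU-sR_s\circ U+MI-R_s\le sU+MI-R_s .
\]
On $F$ this is the required inequality.
\end{proof}

\begin{lemma}\label{lem:Y}
There is a positive definite operator $Y$ on $V$ such that $\log\det Y\le3n$ and $v^\top R_sv\le\ip v{Yv}$ for all $v\in V$ and all $s>0$.
\end{lemma}

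\begin{proof}
For $i\ge1$, let $F_i$ be the subspace of Lemma~\ref{lem:max} with $M=4^i$. It equals $\R^N$ when $4^i>N$. Put $E_0=\{0\}$ and $E_j=V\cap\bigcap_{i\ge j}F_i$ for $j\ge1$. These subspaces increase to $V$. Let $W_j$ be the orthogonal complement of $E_{j-1}$ in $E_j$, and let $Y$ act on $W_j$ as multiplication by $6\cdot12^{j-1}$.

Write $v=\sum_jw_j$ with $w_j\in W_j$. Since $R_s\ge0$ and $\sum_{j\ge1}2\cdot3^{-j}=1$, the triangle and Cauchy--Schwarz inequalities give
\[
v^\top R_sv\le\Bigl(\sum_{j\ge1}2^j\abs{w_j}\Bigr)^2\le\sum_{j\ge1}\frac{4^j\abs{w_j}^2}{2\cdot3^{-j}}=\ip v{Yv}.
\]
Furthermore,
\[
\sum_{j\ge1}(j-1)\dim W_j=\sum_{j\ge1}(n-\dim E_j)\le\sum_{i\ge1}i\Bigl\lfloor\frac N{4^i}\Bigr\rfloor\le\frac49(N-1).
\]
Indeed, $\sum_{i\ge1}iN4^{-i}=\frac49N$, and the terms with $4^i>N$, whose integer parts vanish, contribute at least $\sum_{l\ge1}l4^{-l}=\frac49$. Hence
\[
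\log\det Y\le n\Bigl(\log6+\frac49\log12\Bigr)<3n.\qedhere
\]
\end{proof}

\subsection{Upper bound for the entropy}
Denote
\[
g(H)=\log\frac{\pi H}{\sin(\pi H)}=\log\Gamma(1-H)+\log\Gamma(1+H).
\]

\begin{theorem}[Upper bound]\label{th:upper}
For every set $X$ of $n+1\ge2$ points of a Euclidean space, the function
\[
H\mapsto\frac{h_X(H)+g(H)-3}{H}
\]
is nondecreasing on $(0,1)$. Equivalently, the right inequality in \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The formula $x^H=\frac{\sin(\pi H)}{\pi}\int_0^\infty\frac{x}{s+x}s^{H-1}\,ds$ gives
\begin{equation}\label{eq:resolvent}
e^{g(H)}\ip v{K(H)v}=H\int_0^\infty s^{H-1}\,v^\top R_sv\,ds,\qquad v\in V.
\end{equation}
Fix $0<H<H'<1$, put $\theta=H/H'$, and take $Y$ from Lemma~\ref{lem:Y}. Choose a basis $v_1,\dots,v_n$ of $V$ that is orthonormal for the form of $Y$ and orthogonal for the form of $K(H')$. Then $0\le v_i^\top R_sv_i\le1$ for all $s$. By \eqref{eq:resolvent} and Lemma~\ref{lem:moment},
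\[
e^{g(H)}\ip{v_i}{K(H)v_i}\le\Bigl(e^{g(H')}\ip{v_i}{K(H')v_i}\Bigr)^\theta .
\]
Multiplying these inequalities and using Hadamard's inequality on the left, we obtain
\[
e^{ng(H)}\frac{\det K(H)}{\det Y}\le\Bigl(e^{ng(H')}\frac{\det K(H')}{\det Y}\Bigr)^\theta .
\]
So $(h_X(H)+g(H)-y)/H$ is nondecreasing, where $y=\frac1n\log\det Y\le3$. It remains to add the nondecreasing function $(y-3)/H$. Differentiation gives $h_X-Hh_X'\le3+Hg'-g$, which is the right inequality in \eqref{eq:main}.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} together reduce the entropy at any Hurst index to that at any other. We state this for the reference value $\frac12$.

\begin{corollary}[Comparison with L\'evy's Brownian motion]\label{cor:compare}
For every finite set $X$ of at least two points and every $H\in(0,1)$, the difference $h_X(H)-2Hh_X(\frac12)$ lies between $0$ and
\[
3(1-2H)+2H\log\frac\pi2-g(H).
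\]
In particular, if the entropy per increment is bounded along a sequence of such sets for one $H\in(0,1)$, then it is bounded for each $H\in(0,1)$.
\end{corollary}

The same scaling holds for the individual eigenvalues, after a shift of the index.

\begin{corollary}
Let $0<H<H'<1$ and $\theta=H/H'$. For integers $r$ and $k$ with $1\le r<k\le n-r$,
\[
\frac rN\,\lambda_{k-r}(H')^\theta\le\lambda_k(H)\le e^{\theta g(H')-g(H)}\Bigl(\frac Nr\Bigr)^{1-\theta}\lambda_{k+r}(H')^\theta .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:majorH}, $k\lambda_k(H)\ge r\lambda_{k-r}(H')^\theta$. For the upper bound, take $F$ from Lemma~\ref{lem:max} with $M=N/r$. Its intersection with the span of the first $k+r$ eigenvectors of $K(H')$ has dimension at least $k$. For a unit vector $v$ in this intersection, \eqref{eq:resolvent} and Lemma~\ref{lem:moment} give
\[
M^{-1}e^{g(H)}\ip v{K(H)v}\le\bigl(M^{-1}e^{g(H')}\lambda_{k+r}(H')\bigr)^\theta .
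\]
The minimax principle completes the proof.
\end{proof}

\begin{remark}[Other parameter spaces]
Let a metric space with distance $\rho$ carry a fractional Brownian field of index $H_0$. For spheres, real hyperbolic spaces and trees one can take $H_0=\frac12$. On each finite subset, $(\rho(x_i,x_j)^{2H_0})$ is then a squared distance matrix. Our bounds do not depend on the dimension, so Theorems~\ref{th:lower} and~\ref{th:upper} apply to the fields of index $H<H_0$ on this space, with $H/H_0$ in place of $H$.
\end{remark}

\section{Entropy in high dimensions}\label{sec:5}

\subsection{Entropy of cubes}
Fix $a\in\{0,1\}$ and $T>0$. For $d\ge2$, let $C_d(a,T)$ be a configuration of $2^d$ points, indexed by $\xi\in\{0,1\}^d$, with squared distances
\[
D_{\xi\eta}=a\one_{\xi\ne\eta}+w\abs{\xi-\eta}^2,\qquad w=\frac{\log d}{2T}.
\]
It exists because $D$ is a sum of two squared distance matrices. The next lemma reflects the abrupt mixing of the random walk on the cube, compare \cite{DGM}.

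\begin{lemma}\label{lem:cube}
For every $H\in(0,1)$,
\[
\lim_{d\to\infty}h_{C_d(a,T)}(H)=\log\Bigl(a+c_H\int_T^\infty e^{-at}t^{-1-H}\,dt\Bigr).
\]
\end{lemma}

\begin{proof}
Put $q=e^{-wt}=d^{-t/(2T)}$. Then
\[
\bigl(e^{-tD_{\xi\eta}}\bigr)=(1-e^{-at})I+e^{-at}\begin{pmatrix}1&q\\q&1\end{pmatrix}^{\otimes d}.
\]
The Walsh functions $(-1)^{\sum_{i\in S}\xi_i}$, $\varnothing\ne S\subset\{1,\dots,d\}$, form a basis of $V$ and are eigenvectors of all these matrices. By \eqref{eq:heat}, the eigenvalues of $K(H)$ are
\[
\lambda_S=a+c_H\int_0^\infty e^{-at}\varphi_S(t)\,t^{-1-H}\,dt,\qquad
\varphi_S(t)=(1-q)^{\abs S}(1+q)^{d-\abs S}.
\]
With $z=(d-2\abs S)/\sqrt d$ we have
\[
\log\varphi_S(t)=\frac d2\log(1-q^2)+z\sqrt d\,\artanh q .
\]
For fixed $t>0$, $q\to0$ as $d\to\infty$. The product $q\sqrt d$ tends to $0$ if $t>T$ and to $\infty$ if $t<T$. Hence
\begin{equation}\label{eq:cutoff}
\varphi_S(t)\to\one_{t>T}\quad\text{for $t\ne T$, uniformly for bounded $z$.}
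\end{equation}

We claim that for large $d$, all $S\ne\varnothing$ and all $t>0$,
\begin{equation}\label{eq:dom}
\tfrac12\one_{t\ge3T}\le\varphi_S(t)\le e^{4z^2}\min(1,2t/T).
\end{equation}
The lower bound follows from $\varphi_S\ge1-dq$. If $z^2>d/4$, the upper bound follows from
\[
\varphi_S(t)\le2^d\min(1,wt)\le e^d\min(1,2t/T).
\]
If $z^2\le d/4$, the numbers $\alpha=\abs S-d/4$ and $\beta=3d/4-\abs S$ are nonnegative, and
\[
\varphi_S=(1-q^2)^{d/4}(1-q)^\alpha(1+q)^\beta .
\]
On $[-1,1]$, the product of the last two factors is maximal at $q=(\beta-\alpha)/(\alpha+\beta)$. By $1+x\le e^x$, it is at most $e^{(\beta-\alpha)^2/(\alpha+\beta)}=e^{2z^2}$. The first factor is at most $1$. For $t\le T/2$ and large $d$ it is at most
\[
\frac{t\log d}{T}\exp\Bigl(-\frac{d/4-1}{\sqrt d}\Bigr)\le\frac tT .
\]
This proves \eqref{eq:dom}.

By \eqref{eq:cutoff}, \eqref{eq:dom} and dominated convergence, $\log\lambda_S$ tends to the asserted limit, uniformly for bounded $z$. Also $\abs{\log\lambda_S}\le C+4z^2$, where $C$ depends neither on $d$ nor on $S$. For a uniformly random set $S$ we have $\E z^4\le3$. So the variables $\log\lambda_S$, $S\ne\varnothing$, are uniformly integrable, and their average converges to the same limit.
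\end{proof}

\begin{proposition}[Accuracy of the upper bound]
Fix $H\in(0,1)$. For $X=\{0,1\}^d$ with $d$ large enough, the two sides of the right inequality in \eqref{eq:main} differ by less than $7/2$.
\end{proposition}

\begin{proof}
By scale invariance we may take $X=C_d(0,1)$. Then $h_X(H)\to-\log\Gamma(1-H)$ by Lemma~\ref{lem:cube}. Each $\lambda_S/c_H$ is log-convex in $H$ by H\"older's inequality. So $h_X-\log c_H$ is convex, and the derivatives converge as well. With $\psi=\Gamma'/\Gamma$, the difference of the two sides tends to
\[
3+H\psi(1+H)-\log\Gamma(1+H).
\]
This function increases in $H$, and its value at $H=1$ is $3+\psi(2)<7/2$.
\end{proof}

\begin{remark}\label{rem:lnd}
For the unit cube, Lemma~\ref{lem:cube} gives
\[
h_{\{0,1\}^d}(H)=-H\log\bigl(\tfrac12\log d\bigr)-\log\Gamma(1-H)+o(1)\to-\infty ,
\]
although all distances are at least $1$. Thus conditional variances have no positive lower bound in terms of the distance to the nearest observation that is uniform in the dimension. Corollary~\ref{cor:compare} holds nevertheless.
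\end{remark}

\subsection{Entropy with many local maxima}
Suppose that $\abs{x_k-x_{k-1}}=1$ for all $k$. Then, as for fractional Gaussian noise, every $G_k^H$ is a standard Gaussian variable, and $H$ affects only the correlations.

\begin{theorem}[Failure of unimodality]\label{th:maxima}
For every $k\ge1$ there exist $m$, $n$ and distinct points $x_0,\dots,x_n\in\R^m$, with $\abs{x_i-x_{i-1}}=1$ for all $i$, such that $\Ent_X$ has at least $k$ strict local maxima on $(0,1)$.
\end{theorem}

\begin{proof}
\emph{Step 1. The limiting function.} Let
\[
b_T(H)=\log\Bigl(1+c_H\int_T^\infty e^{-t}t^{-1-H}\,dt\Bigr).
\]
This function is positive on $(0,1)$ and tends to $0$ as $H\downarrow0$. Let $H<H'$. As $T\to\infty$, the integrals for $H'$ and for $H$ tend to zero, and their ratio is at most $T^{H-H'}$. Therefore
\begin{equation}\label{eq:ratio}
b_T(H')/b_T(H)\to0,\qquad T\to\infty .
\end{equation}

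We construct a finite positive combination $b$ of the functions $b_T$ and points $1>H_0>H_1>\dots>H_{2k}>0$ such that
\begin{equation}\label{eq:zigzag}
b(H_{2j-1})>\max\bigl(b(H_{2j-2}),b(H_{2j})\bigr),\qquad j=1,\dots,k.
\end{equation}
For $k=0$ take $b=0$ and $H_0=\frac12$. To pass from $k$ to $k+1$, put $H_{2k+1}=H_{2k}/2$. Add to $b$ the multiple of $b_T$ whose value at $H_{2k+1}$ is $1+b(H_{2k})$. By \eqref{eq:ratio}, for large $T$ the added term is as small as we wish at $H_0,\dots,H_{2k}$. So the old inequalities persist, and the new function is larger at $H_{2k+1}$ than at $H_{2k}$. Then choose $H_{2k+2}$ close enough to zero.

The inequalities \eqref{eq:zigzag} are strict, so the coefficients can be made rational and then, after multiplication, integer. Allowing repetitions, we may assume that $b=\sum_{j=1}^pb_{T_j}$. From now on $d\to\infty$, and the constants in the estimates may depend on $H$, $p$ and the $T_j$.

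\emph{Step 2. The blocks.} For $j=1,\dots,p$, put $w_j=(\log d)/(2T_j)$, and let $X_j$ be the set $C_d(1,T_j)$ dilated by $(1+w_j)^{-1/2}$. Adjacent vertices of the cube are then at distance $1$. A Hamiltonian path of the cube orders $X_j$ into a line with unit steps. By Lemma~\ref{lem:cube},
\[
\sum_{j=1}^p\log\det K_{X_j}(H)=(2^d-1)\bigl(b(H)-Hs_d+o(1)\bigr),
\]
where $s_d=\sum_j\log(1+w_j)=O(\log\log d)$.

One more block cancels the linear term. Put $N_0=d(2^d-1)$ and $\varepsilon=s_d/d$. Let $X_0$ consist of $N_0$ cyclically ordered points, with squared distance $1$ between neighbors and $1+\varepsilon$ between all other pairs. This distance matrix is circulant, and the eigenvalues of $K_{X_0}(H)$ are
\[
(1+\varepsilon)^H+2\bigl((1+\varepsilon)^H-1\bigr)\cos\frac{2\pi l}{N_0},\qquad l=1,\dots,N_0-1.
\]
For $H=1$ and $\varepsilon<1$ they are positive, so $X_0$ exists. Taylor's formula gives
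\[
\log\det K_{X_0}(H)=H\varepsilon(N_0-3)+O(\varepsilon^2N_0)=(2^d-1)\bigl(Hs_d+o(1)\bigr).
\]
Consequently,
\begin{equation}\label{eq:blocks}
\sum_{j=0}^p\log\det K_{X_j}(H)=(2^d-1)\bigl(b(H)+o(1)\bigr).
\end{equation}

\emph{Step 3. Joining the blocks.} In each block, the squared distances between distinct points lie in $[1,d]$, and the squared distance matrix has constant row sums. So $X_j$ lies on a sphere about its centroid, of radius $\rho_j\in[\frac12,\sqrt d\,]$. Place the blocks in mutually orthogonal subspaces, with centroids at the origin. For $i\ne j$, all squared distances between $X_i$ and $X_j$ then equal $\rho_i^2+\rho_j^2$.

For $j=1,\dots,p$, let $y$ be the last point of $X_{j-1}$ and $y'$ the first point of $X_j$. Put
\[
l=\bigl\lceil\abs{y'-y}/2\bigr\rceil,\qquad \tau=\frac{\abs{y'-y}}{2l}\in[\tfrac14,1].
\]
Take orthonormal vectors $u,u'$ orthogonal to all vectors used so far. Between $y$ and $y'$ insert the points
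\[
y+u+\frac i{2l}(y'-y)+\one_{i\text{ odd}}\sqrt{1-\tau^2}\,u',\qquad i=0,\dots,2l.
\]
The resulting set $X$ is a line with unit steps. It has $O(d2^d)$ points, of which $O(\sqrt d)$ were inserted. Its distances are at least $\frac14$ and at most $O(\sqrt d)$.

\emph{Step 4. The determinant.} Let $V'\subset V$ consist of the vectors that vanish at the inserted points and have zero sum on each block. Its codimension is $O(\sqrt d)$. The distances between two different blocks are constant, so the compression of $K_X(H)$ to $V'$ is the direct sum of the operators $K_{X_j}(H)$.

By Lemma~\ref{lem:crude}, the logarithms of all eigenvalues of $K_X(H)$ are $O(d)$ in absolute value. By Lemma~\ref{lem:interlace}, $\log\det K_X(H)$ therefore differs from the left-hand side of \eqref{eq:blocks} by $O(d^{3/2})$. In view of \eqref{eq:h},
\[
\frac{2}{2^d-1}\bigl(\Ent_X(H)-\Ent_X(0+)\bigr)\to b(H),\qquad H\in(0,1).
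\]
For large $d$, the inequalities \eqref{eq:zigzag} thus hold with $\Ent_X$ in place of $b$. So $\Ent_X$ has a local maximum in each interval $(H_{2j},H_{2j-2})$, $j=1,\dots,k$. These maxima are strict, because $\Ent_X$ is real-analytic and not constant.
\end{proof}

\begin{remark}
The dimension in Theorem~\ref{th:maxima} is very large. We do not know whether the entropy is concave, or at least unimodal, for all finite subsets of $\R^2$ or $\R^3$. The exact supremum of $h_X-Hh_X'$ over all sets $X$ also remains to be found.
\end{remark}

\appendix

\section{Some results on matrices and moments}

\subsection{Sums of eigenvalues and compressions}
The Schur product theorem states that the entrywise product of positive semidefinite matrices is positive semidefinite. Ky Fan's principle states that for a symmetric matrix $M$,
\begin{equation}\label{eq:KyFan}
\Lambda_r(M)=\max\{\tr(QM):\ 0\le Q\le I,\ \tr Q=r\},
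\end{equation}
and that the maximum is attained at a projection. The corresponding minimum is the sum of the $r$ smallest eigenvalues. For these facts and for Cauchy's interlacing theorem, see \cite{Bhatia}. The next lemma is a form of the majorization theorem of Bapat and Sunder \cite{BS}.

\begin{lemma}\label{lem:BS}
Let $\Pi$ be an orthogonal projection, let $S\ge0$, and put $\Delta=I\circ S$. Then $\Lambda_r(\Pi\circ S)\le\Lambda_r(\Pi\Delta\Pi)$ for all $r$.
\end{lemma}

\begin{proof}
Write $S=\Delta^{1/2}C\Delta^{1/2}$, where $C\ge0$ has unit diagonal. If $S_{ii}=0$, we take the $i$th row and column of $C$ from the identity matrix. Put $M=\Delta^{1/2}\Pi\Delta^{1/2}$, so that $\Pi\circ S=C\circ M$. If $0\le Q\le I$ and $\tr Q=r$, then $0\le C\circ Q\le I$ and $\tr(C\circ Q)=r$. Hence
\[
\tr\bigl(Q(C\circ M)\bigr)=\tr\bigl((C\circ Q)M\bigr)\le\Lambda_r(M).
\]
The matrices $M$ and $\Pi\Delta\Pi$ have the same eigenvalues, and the claim follows from \eqref{eq:KyFan}.
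\end{proof}

\begin{lemma}\label{lem:interlace}
Let the eigenvalues of a symmetric operator $K$ lie in $[e^{-c},e^c]$, and let $K'$ be its compression to a subspace of codimension $r$. Then $\abs{\log\det K-\log\det K'}\le rc$.
\end{lemma}

\begin{proof}
Let $r=1$. By interlacing, the ratio $\det K/\det K'$ and all eigenvalues of $K'$ lie between the extreme eigenvalues of $K$. The general case follows by induction.
\end{proof}

\subsection{Moments of a bounded function}
The following inequality is well known, see, e.g., \cite{MP}.

\begin{lemma}\label{lem:moment}
Let $\phi\colon(0,\infty)\to[0,1]$ be measurable and let $0<H<H'$. If both integrals are finite, then
\[
H\int_0^\infty s^{H-1}\phi(s)\,ds\le\Bigl(H'\int_0^\infty s^{H'-1}\phi(s)\,ds\Bigr)^{H/H'}.
\]
\end{lemma}

\begin{proof}
Write the left-hand side as $a^H$, so that $\int_0^\infty s^{H-1}(\phi-\one_{(0,a)})\,ds=0$. The product $(\phi(s)-\one_{(0,a)}(s))(s^{H'-H}-a^{H'-H})$ is nonnegative. Integrating it against $s^{H-1}\,ds$, we get $H'\int_0^\infty s^{H'-1}\phi(s)\,ds\ge a^{H'}$.
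\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball, Eigenvalues of Euclidean distance matrices, \emph{J. Approx. Theory} 68 (1992), 74--82.

\bibitem{BS} R.~B. Bapat and V.~S. Sunder, On majorization and Schur products, \emph{Linear Algebra Appl.} 72 (1985), 107--117.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BMR1} I.~Bodnarchuk, Yu.~Mishura and K.~Ralchenko, Properties of the Shannon, R\'enyi and other entropies: dependence in parameters, robustness in distributions and extremes, arXiv:2411.15817.

\bibitem{BMR2} I.~Bodnarchuk, Yu.~Mishura and K.~Ralchenko, Entropy of Wiener integrals with respect to fractional Brownian motion, arXiv:2501.19031.

\bibitem{Carroll} C.~E. Carroll, Proof of Oppenheim's area inequalities for triangles and quadrilaterals, \emph{Aequationes Math.} 24 (1982), 97--109.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

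\bibitem{DGM} P.~Diaconis, R.~L. Graham and J.~A. Morrison, Asymptotic analysis of a random walk on a hypercube with many dimensions, \emph{Random Structures Algorithms} 1 (1990), 51--72.

\bibitem{FR} A.~Feutrill and M.~Roughan, Differential entropy rate characterisations of long range dependent processes, arXiv:2102.05306.

\bibitem{FH} P.~Finsler and H.~Hadwiger, Einige Relationen im Dreieck, \emph{Comment. Math. Helv.} 10 (1937), 316--326.

\bibitem{Hiai} F.~Hiai, Monotonicity for entrywise functions of matrices, \emph{Linear Algebra Appl.} 431 (2009), 1125--1146.

\bibitem{Kor} G.~Korchm\'aros, Una limitazione per il volume di un simplesso $n$-dimensionale avente spigoli di date lunghezze, \emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.} (8) 56 (1974), 876--879.

\bibitem{MMRS} A.~Malyarenko, Yu.~Mishura, K.~Ralchenko and S.~Shklyar, Entropy and alternative entropy functionals of fractional Gaussian noise as the functions of Hurst index, arXiv:2301.13378.

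\bibitem{MP} V.~D. Milman and A.~Pajor, Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989, 64--104.

\bibitem{NW} F.~J. Narcowich and J.~D. Ward, Norms of inverses and condition numbers for matrices associated with scattered data, \emph{J. Approx. Theory} 64 (1991), 69--94.

\bibitem{Opp} A.~Oppenheim, Inequalities involving elements of triangles, quadrilaterals or tetrahedra, \emph{Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.} No. 461--497 (1974), 257--263.

\bibitem{Pitt} L.~D. Pitt, Local times for Gaussian vector fields, \emph{Indiana Univ. Math. J.} 27 (1978), 309--330.

\bibitem{Sch37} I.~J. Schoenberg, On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space, \emph{Ann. of Math.} (2) 38 (1937), 787--793.

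\bibitem{Sch38} I.~J. Schoenberg, Metric spaces and completely monotone functions, \emph{Ann. of Math.} (2) 39 (1938), 811--841.

\bibitem{Yeadon} F.~J. Yeadon, Ergodic theorems for semifinite von Neumann algebras.~I, \emph{J. London Math. Soc.} (2) 16 (1977), 326--332.

\end{thebibliography}

\end{document}
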